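# On learning two and three parallel hyperplanes with halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khot and Saket showed that the region between two parallel hyperplanes is NP-hard to learn weakly with a constant number of halfspaces. We allow polynomially many halfspaces and ask how the difficulty depends on the number of parallel hyperplanes in the target. With two, learning reduces to approximating the shortest lattice vector within any polynomial factor, with no assumption on the data. Consequently their instances cannot give NP-hardness for every inverse polynomial advantage unless the polynomial hierarchy collapses. With three, no efficient learner attains an inverse polynomial advantage with any polynomial number of halfspaces unless NP = RP, although cubic polynomials learn the same class in polynomial time.

*Keywords:* Learning, Hardness, Halfspaces, Lattices

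## 1. Introduction

We view a halfspace in $\mathbb R^n$ as a function $\pm\operatorname{sgn}u(x)$, where $u$ is affine and $\operatorname{sgn}0=1$. A *function of $\ell$ halfspaces* is an arbitrary Boolean function of $\ell$ of these. An example is a layered threshold network of any depth with $\ell$ gates in its first layer.

Let $\mathcal P_1,\mathcal P_2,\mathcal P_3$ be the classes of concepts that accept $x$ when $\langle r,x\rangle$ lies in
$$[\theta_1,\infty),\qquad[\theta_1,\theta_2],\qquad[\theta_1,\theta_2]\cup[\theta_3,\infty),$$
respectively, where $\theta_1\le\theta_2\le\theta_3$. Members of $\mathcal P_2$ are called *slabs*. A concept in $\mathcal P_k$ is the sign of a polynomial of degree $k$, so all three classes are PAC-learnable by linear programming [9].

In a remark in [15], Khot and Saket observe that their hard intersections of two halfspaces are slabs. The difficulty of their instances therefore lies entirely in expressing a predictor through halfspaces. This suggests a question. *How many parallel hyperplanes does it take before learning is NP-hard even with polynomially many halfspaces?* We show that the answer is three, unless the polynomial hierarchy collapses.

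### 1.1. Previous work

Blum and Rivest [8] proved NP-hardness of properly learning an intersection of two halfspaces. Alekhnovich et al. [2] extended this to hypotheses that intersect any constant number of halfspaces. Khot and Saket [15] proved that, for constants $\ell$ and $\varepsilon>0$, no efficient algorithm finds a function of $\ell$ halfspaces with accuracy $\frac12+\varepsilon$ on data consistent with a slab, unless NP = RP. They asked whether $\varepsilon$ can be made inverse polynomial. We know of no stronger published NP-hardness result for a constant number of parallel hyperplanes.

The representation-independent lower bounds of [16,22] use a growing number of halfspaces, and no such bound is possible for our classes. The general distribution-free algorithms of Alman, Patel and Servedio [3] and of Lu [18] take time $2^{\tilde O(\sqrt n)}$ for a constant number of halfspaces and $2^{O(\sqrt n)}$ for an intersection of two, respectively.

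Lattice reduction has been used to recover a direction along which the data are nearly discrete [5,11,24]. Those results use randomness of the data to make the solution essentially unique. In our setting there may be many spurious short vectors, and the distances to the boundary may range over many scales.

### 1.2. Our results

A *sample* is a list of points $x_1,\dots,x_m\in\mathbb Q^n$, $n\ge2$, with labels $y_i\in\{\pm1\}$.

**Theorem 1.** *For every integer $c\ge0$ there is a constant $C$ with the following property. Assume an oracle that finds, in any lattice of rank $k$, a nonzero vector within a factor $k^c$ of the shortest. Then, given a sample consistent with a slab, one can construct in polynomial time a sampler for a random function $h$ of two halfspaces such that*
$$\Pr_h[h(x_i)=y_i]\ge\tfrac12+n^{-C}\qquad\text{for every }i.$$

The advantage does not depend on $m$, the margin or the bit length. A majority of $O(n^{2C}\log m)$ independent draws is consistent with the sample with high probability. By Occam's razor [9], the oracle thus lets us PAC-learn slabs by threshold networks of polynomial size. The proof also has a consequence that needs no oracle.

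**Theorem 2.** *For an absolute constant $C$, the following promise problem is in* coNP.

- YES: *the sample is consistent with a slab.*
- NO: *no function of two halfspaces has accuracy at least $\frac12+n^{-C}$.*

*The same holds if* NO *means that no function of $n^C$ halfspaces has accuracy at least $0.99$.*

A randomized many-one reduction from SAT to either problem would give $\mathrm{coNP}\subseteq\mathrm{AM}$ and collapse the polynomial hierarchy [10]. One more hyperplane removes this obstruction.

**Theorem 3.** *For every positive integer $C$ there is a randomized polynomial time reduction from* SAT *to samples in $\mathbb Q^N$, with at most $N$ bits per coordinate, such that:*

- YES: *a satisfiable formula always gives a sample consistent with a concept in $\mathcal P_3$.*
- NO: *an unsatisfiable formula gives, with probability $1-o(1)$, a sample on which every function of $N^C$ halfspaces has accuracy less than $\frac12+N^{-C}$.*

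Since $\mathrm{NP}\subseteq\mathrm{BPP}$ implies NP = RP, the efficiently learnable class $\mathcal P_3$ cannot be weakly learned in polynomial time by layered threshold networks, of any depth, unless NP = RP.

### 1.3. Informal description of the proofs

Write a slab as $|f|\le1$. On points near its boundary, $f$ is close to a small integer, so $f$ is a short vector in a lattice of nearly integer-valued affine functions. We find short vectors that span $f$ with bounded coefficients. Near the boundary, the label is then the sign of a bilinear form in their integer and fractional parts. The integer parts are small, so few halfspaces suffice to read the information we need.

With three hyperplanes the boundary values are $0,\alpha,1$, and $\alpha$ can encode an entire satisfying assignment. We make $\alpha$ a generic polynomial in the assignment. For an unsatisfiable formula, this forces any useful linear functional to take many rationally independent values. Its level sets then contain very few of our points.

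We take from [15] the use of nearby oppositely labeled pairs, folding, and sampling by VC dimension. Other borrowed ideas are credited where they appear.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean length and take logarithms to base two. Sections 3 and 6 concern slabs. Sections 4, 5 and 7 concern $\mathcal P_3$ and have their own notation.

**Fact 4** (barycentric spanners [6]). *In a finite set of rational vectors one can find, in polynomial time, a linearly independent subset that expresses every vector of the set with coefficients in $[-2,2]$.*

We call this subset a *spanner*.

**Fact 5.** *Let $k\le\kappa$ and $0<\zeta<1$. There are $Q=\mathrm{poly}(\kappa/\zeta)\ge1$, $\lambda\in(0,1]$ and an efficiently samplable $g\in\mathbb Z^k$ with $\|g\|_\infty\le Q$ such that, for all $v\ne0$,*
$$\big\|\lambda\,\mathbb E[g\operatorname{sgn}\langle g,v\rangle]-v/|v|\big\|_\infty\le\zeta.$$

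**Proof.** A standard Gaussian $G$ satisfies $\mathbb E[G\operatorname{sgn}\langle G,v\rangle]=\sqrt{2/\pi}\,v/|v|$. Let $g$ be $qG$ rounded to integers, or $0$ if $\|G\|_\infty>q$. The signs of $\langle g,v\rangle$ and $\langle G,v\rangle$ differ with probability $O(\sqrt k/q+ke^{-q^2/2})$. By Cauchy–Schwarz, $q=\mathrm{poly}(\kappa/\zeta)$ and $\lambda=\sqrt{\pi/2}/q$ give error $\zeta/2$, which leaves room for finite precision. □

The next lemma is the only use of the oracle.

**Lemma 6.** *Let $\Gamma=\kappa^{2c+2}$. Given a lattice $\Lambda$ of rank $k\le\kappa$, the oracle of Theorem 1 lets us find either a nonzero dual vector of length less than $1$, or $k$ independent lattice vectors of length at most $\Gamma$.*

**Proof.** Put $\gamma=\kappa^c$ and call the oracle on the dual $\Lambda^*$. If the answer has length at least $1$, then $\lambda_1(\Lambda^*)\ge1/\gamma$. Banaszczyk's inequality for successive minima, $\lambda_k(\Lambda)\lambda_1(\Lambda^*)\le k$ [7], gives $\lambda_k(\Lambda)\le\gamma k$.

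Now call the oracle on successive orthogonal projections of $\Lambda$, as in Korkine–Zolotarev reduction [17]. Each projection contains a nonzero vector of length at most $\lambda_k(\Lambda)$. We obtain a basis with Gram–Schmidt lengths at most $\gamma^2k$. After size reduction its vectors have length at most $\gamma^2k^{3/2}\le\Gamma$. □

Our reduction starts from the following form of the PCP theorem.

**Theorem 7.** *For some constant $\eta\in(0,1)$ it is NP-hard to distinguish the following cases for a 3CNF formula $\varphi$ on $\nu$ variables, each occurring in five clauses.*

- YES: *$\varphi$ is satisfiable.*
- NO: *for every set $T$ of at least $(1-\eta)\nu$ variables, the clauses contained in $T$ are unsatisfiable.*

This follows from Feige's theorem [12] for 3SAT-5, in whose NO case every assignment violates a fraction $\eta_0>0$ of the $5\nu/3$ clauses. Deleting $\eta\nu$ variables affects at most a $3\eta$ fraction of the clauses, so we may take $\eta=\eta_0/4$.

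## 3. Algorithm for two hyperplanes

By adding zero coordinates, assume that $n$ exceeds a constant depending on $c$. Set
$$\kappa=n^2,\qquad M=10\kappa^4\Gamma,\qquad\tau_2=\frac1{2\kappa M},\qquad\zeta_2=\frac{\tau_2}{4\kappa^4M}.$$
Let $Q$ be given by Fact 5 for accuracy $\zeta_2$, and set
$$\delta_0=\frac1{10\kappa^2QM},\qquad\tau_1=\frac{\delta_0}{12\kappa M^2}.$$
All these numbers and their reciprocals are $n^{O(1)}$.

Suppose the sample is consistent with a slab. After slightly widening the slab and rescaling, there is an affine $f$ with $-1<f<1$ on positive points and with $f<-1$ or $f>1$ on each negative point. A feasible system of strict linear inequalities has a dyadic solution of polynomial size. So, for a known $B$ polynomial in the input length, we may assume that $f$ has coefficients in $2^{-B}\mathbb Z\cap[-2^B,2^B]$ and that
$$\rho_i:=y_i(1-|f(x_i)|)\in[2^{-B},2^B].$$
Put $s_i=\operatorname{sgn}f(x_i)$, so that $|f(x_i)-s_i|=\rho_i$.

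The algorithm keeps numbers $\delta_1,\dots,\delta_m$, initially $2^B$. On a consistent sample it maintains the invariant $\rho_i\le\delta_i$.

### 3.1. Step 1: Nearly integer-valued functions

Let $J=\{i\in[m]:\delta_i\le\delta_0\}$. For $I\subseteq J$, let $\Lambda_I$ be the lattice of pairs $(u,z)$, where $u$ is affine with coefficients in $2^{-B}\mathbb Z$ and $z\in\mathbb Z^I$. Give its real span the norm
$$\|(u,z)\|=\max\left\{\frac{\|\mathrm{coef}(u)\|_\infty}{2^B},\ \max_{i\in[m]}\frac{|u(x_i)|}{1+\delta_i},\ \max_{i\in I}|z_i|,\ \max_{i\in I}\frac{|u(x_i)-z_i|}{\delta_i}\right\}.\tag{1}$$
The invariant gives $\|(f,s|_J)\|\le1$. We prove the next lemma in Section 6.

**Lemma 8.** *For any sample, in polynomial time with calls to Lemma 6, one can find $k<\kappa$ elements $(u_j,z^j)\in\Lambda_J$ of norm at most $M$ such that every element of $\Lambda_J$ of norm at most $1$ is a real combination of them with coefficients in $[-1,1]$.*

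Apply the lemma and write $\mathbf u=(u_1,\dots,u_k)$ and $U=(1,\mathbf u)$. For $i\in J$ put $\mathbf z_i=(z_i^j)_j$ and $\mathbf e_i=\mathbf u(x_i)-\mathbf z_i$. Define
$$\Phi_i=\frac{U(x_i)\otimes U(x_i)}{|U(x_i)|^2}\quad(i\in[m]),\qquad\Psi_i=\frac{\mathbf z_i\otimes\mathbf e_i}{|\mathbf e_i|}\quad(i\in J),$$
with $\Psi_i=0$ if $\mathbf e_i=0$.

### 3.2. Step 2: Finding the scale of each point

For each $i$, solve a linear program for a matrix $A$ with entries in $[-1,1]$.

- If $i\notin J$, require $y_i\langle A,\Phi_i\rangle\ge\tau_1$, and $y_l\langle A,\Phi_l\rangle\ge0$ for all $l\in[m]$.
- If $i\in J$, require $y_i\langle A,\Psi_i\rangle\ge\tau_2$, and $y_l\langle A,\Psi_l\rangle\ge0$ for all $l\in J$.

If the program for some $i$ is infeasible, halve $\delta_i$. Then report failure if $\delta_i<2^{-B}$, and otherwise return to Step 1. There are $O(mB)$ rounds.

**Lemma 9.** *On a sample consistent with a slab, the invariant is preserved and the algorithm does not fail.*

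**Proof.** It suffices to show that the program for $i$ is feasible when $\rho_i>\delta_i/2$. Let $b\in[-1,1]^k$ be the coefficients of $(f,s|_J)$ given by Lemma 8.

For $i\notin J$, take the matrix $A$ of the quadratic form $1-\langle b,\mathbf u\rangle^2=1-f^2$ in $U$. For every $l$,
$$y_l\langle A,\Phi_l\rangle=\frac{\rho_l(1+|f(x_l)|)}{|U(x_l)|^2}\ge\frac{\rho_l\max(1,\rho_l)}{\kappa M^2(1+\delta_l)^2}\ge0.$$
Since $\delta_i>\delta_0$, we have $\rho_i/(1+\delta_i)\ge\delta_0/4$. Also $\max(1,\rho_i)/(1+\delta_i)\ge1/3$. So the value at $l=i$ is at least $\tau_1$.

For $i\in J$, take $A=-b\otimes b$. For $l\in J$ we have $\langle b,\mathbf z_l\rangle=s_l$ and $\langle b,\mathbf e_l\rangle=f(x_l)-s_l$. Hence
$$y_l\langle A,\Psi_l\rangle=\rho_l/|\mathbf e_l|\ge\rho_l/(\kappa M\delta_l),$$
which is at least $\tau_2$ at $l=i$. □

Suppose now that all the programs are feasible. Let $A_1$ be the sum of a spanner of the solutions for $i\notin J$, and define $A_2$ likewise for $i\in J$. Each has at most $\kappa^2$ entries, of magnitude at most $\kappa^2$. Every member of a spanner satisfies all the nonnegativity constraints, and every solution is a combination of members with coefficients at most $2$. Therefore
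$$y_i\langle A_1,\Phi_i\rangle\ge\begin{cases}\tau_1/2&i\notin J,\\0&i\in J,\end{cases}\qquad y_i\langle A_2,\Psi_i\rangle\ge\tau_2/2\quad(i\in J).\tag{2}$$

### 3.3. Step 3: Rounding to halfspaces

A *mixture of weight $\omega$* is a function $\mathbb E[a\,h_1(x)h_2(x)]$, where $(a,h_1,h_2)$ is efficiently samplable, $|a|\le\omega$, and $h_1,h_2$ are halfspaces. A sum of mixtures is a mixture, and the weights add.

Take $g,\lambda$ from Fact 5 with accuracy $\zeta_2$. For $i\in J$, the quantity
$$\lambda\,\mathbb E\big[\langle A_2,\mathbf z_i\otimes g\rangle\operatorname{sgn}\langle g,\mathbf e_i\rangle\big]\tag{3}$$
is within $\kappa^4M\zeta_2=\tau_2/4$ of $\langle A_2,\Psi_i\rangle$.

Here $z_i^j$ is the integer nearest to $u_j(x_i)$, and $|z_i^j|\le M$. Moreover $\langle g,\mathbf z_i\rangle$ is an integer of magnitude at most $\kappa QM$, while $|\langle g,\mathbf e_i\rangle|\le\kappa QM\delta_0<1/2$. Thus $\operatorname{sgn}\langle g,\mathbf e_i\rangle$ records on which side of its nearest integer $\langle g,\mathbf u(x_i)\rangle$ lies.

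Both $z_i^j$ and this sign are therefore step functions of affine functions of $x_i$, with $n^{O(1)}$ bounded steps. Expanding them into halfspaces gives a mixture $F_2$, of weight $\omega_2=n^{O(1)}$, that equals (3) at $x_i$ for all $i\in J$.

Put $Z=2(\omega_2+1)/\tau_1$. Apply Fact 5 again with accuracy $\zeta_1=\tau_2/(24Z\kappa^4)$ and independent $g,g'$, and define
$$F_1(x)=\lambda^2\,\mathbb E\big[\langle A_1,g\otimes g'\rangle\operatorname{sgn}\langle g,U(x)\rangle\operatorname{sgn}\langle g',U(x)\rangle\big].$$
Then $|F_1(x_i)-\langle A_1,\Phi_i\rangle|\le3\kappa^4\zeta_1=\tau_2/(8Z)$.

The mixture $F=ZF_1+F_2$ has weight $\omega=n^{O(1)}$. By (2),
$$y_iF(x_i)\ge\begin{cases}\tau_2/4-\tau_2/8&i\in J,\\(\omega_2+1)-\tau_2/8-\omega_2&i\notin J,\end{cases}$$
and both bounds are at least $\tau_2/8$. Draw $(a,h_1,h_2)$ from $F$. Output $h=h_1h_2$ with probability $(1+a/\omega)/2$, and $h=-h_1h_2$ otherwise. Then $\mathbb E[y_ih(x_i)]\ge\tau_2/(8\omega)$ for every $i$. With Lemma 9, this proves Theorem 1.

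**Proof of Theorem 2.** Take $c=0$. An answer of the kind described in Lemma 6 always exists, has polynomial size, and can be checked in polynomial time. Our analysis applies to any sequence of valid answers.

On a YES instance, no such sequence leads to failure, by Lemma 9. On a NO instance every such sequence does. Otherwise Step 3, which does not use consistency with a slab, would give a function of two halfspaces with accuracy at least $\frac12+n^{-C}$. The answers in a failing run are thus a coNP certificate.

For the second statement, some majority of $O(n^{2C})$ draws has accuracy at least $0.99$, so it suffices to enlarge $C$. □

## 4. Reduction for three hyperplanes

Let $\varphi$ be an instance from Theorem 7, with $\nu$ sufficiently large. The constant $K$ below is fixed in Step 3.

### 4.1. Step 1: A space of functions

Choose a list $\mathcal B$ of $\nu^5$ independent uniform sequences of $\lceil\log\nu\rceil$ variables. A *block* is the set of variables of a member of $\mathcal B$ or of a clause. Let $V_j$ be the space of functions on $\{0,1\}^\nu$ spanned by the monomials $\prod_{i\in S}a_i$ with $S$ contained in a union of $j$ blocks. Then $V_iV_j\subseteq V_{i+j}$ and $\dim V_j\le\nu^{7j}$.

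An *event* is a $\{0,1\}$-valued function, and $[\cdot]$ denotes an indicator. An event in $V_j$ has integer coefficients of magnitude at most $\dim V_j$. A *double block* is a pair $S,S'$ drawn independently from $\mathcal B$. Its *cells* are the nonzero events $[a_S=b][a_{S'}=b']$.

**Definition 1.** A linear functional $L:V_D\to\mathbb R$ is *admissible* if $L([\text{clause violated}]\cdot h)=0$ for every clause and every $h\in V_{D-1}$. An event $E$ is *charged* if $L(E)\ne0$. An event $X$ is *live at degree $j$* if there is a charged event $E\in V_j$ with $E\le X$.

We prove the next lemma in Section 7.

**Lemma 10.** *There is an absolute constant $\beta>0$ such that the following holds with $R=\lceil\beta\log\nu\rceil^2$. For every constant $K$ there are a constant $\Delta\ge6$ and an efficiently samplable random partition of $\{0,1\}^\nu$ into at most $\nu^3$ events in $V_{\Delta-2}$. If $\varphi$ is a NO instance, then with probability $1-o(1)$ over $\mathcal B$, every admissible $L$ on $V_{5\Delta}$ satisfies:*

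*(a) If $L$ is nonzero on $V_\Delta$, then except with probability $\nu^{-K\Delta}$, at least $R$ parts are live at degree $2\Delta$.*

*(b) If $P$ is live at degree $2\Delta$, then with probability at least $1/2$ a double block has at least $R$ cells $X$ for which $PX$ is live at degree $3\Delta$.*

Let $d=\dim V_{4\Delta}$. Choose a list $\mathcal Q$ of $8d$ independent functions, each the sum of a uniformly random set of monomials of $V_{4\Delta}$. They take values in $\{0,\dots,d\}$. With probability $1-o(1)$:

> (∗) Every nonzero linear functional on $V_{4\Delta}$ that is rational on monomials is nonzero on at least a quarter of $\mathcal Q$.

Indeed, scale the functional to a primitive integer vector and reduce modulo $2$. Hoeffding's inequality and a union bound give failure probability at most $2^de^{-d}$.

Let $\mathcal V$ have as an orthonormal basis the monomials of $V_{5\Delta}$ together with formal symbols $e(\chi,q,l)$. Here $\chi$ is a monomial of $V_\Delta$, $q\in\mathcal Q$ and $0\le l\le d$. Extend $e(\cdot,q,l)$ linearly to $V_\Delta$. The dimension $N_0$ of $\mathcal V$ satisfies $\nu\le N_0\le\nu^{64\Delta}$.

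Let $H\subseteq\mathcal V$ be spanned by the following generators:

- $[\text{clause violated}]\cdot\chi$, for every clause and every monomial $\chi$ of $V_{5\Delta-1}$;
- $\chi q-\sum_l l\,e(\chi,q,l)$, for every monomial $\chi$ of $V_\Delta$ and every $q\in\mathcal Q$.

### 4.2. Step 2: Points on three hyperplanes

Let $G=\sum_\chi t_\chi\chi$, summed over the monomials of $V_{3\Delta}$, where the $t_\chi$ are indeterminates for now. Draw a pair $(x,v)$ as follows.

1. Draw a partition from Lemma 10.
2. Independently for each part $P$, choose one of two types with equal probability.
   - *Type 1.* Choose $q\in\mathcal Q$ and $T\subseteq\{0,\dots,d\}$ uniformly. Set $x_P=\sum_{l\in T}e(P,q,l)$ and $p_P=0$.
   - *Type 2.* Draw a double block, and let $X$ be the sum of a uniformly random set of its cells. Set $p_P=PX$ and $x_P=Gp_P$.
3. With independent uniform bits $\xi_P$, set
$$x=\sum_P\xi_Px_P,\qquad v=1-2\sum_P\xi_Pp_P\in V_\Delta.$$

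The coordinates of $x$ and $v$ are affine functions of $t$, with integer coefficients bounded by a fixed power of $N_0$.

### 4.3. Step 3: Folding and labeling

Put $\varepsilon=\nu^{-K\Delta}$ and draw $m=N_0^2/\varepsilon^2$ independent pairs $(x_i,v_i)$. Put $B=N_0^3$ and $\delta=2^{-N_0^5}$. Replace each $t_\chi$ by an independent uniform element of $\{1,\dots,2^B\}/(2N_02^B)$.

Let $\Pi$ be the orthogonal projection onto $H^\perp$. Output the points $\Pi(x_i+\delta v_i)$ with label $+1$ and the points $\Pi(x_i-\delta v_i)$ with label $-1$.

Each coordinate has at most $N=N_0^{c_0}$ bits, for an absolute integer $c_0$. Pad the points with zeros to dimension $N$. Finally take $K=128c_0C+1$, so that $3\varepsilon<N^{-2C}$. The reduction runs in polynomial time.

## 5. Analysis

### 5.1. YES case

Let $a$ satisfy $\varphi$. Let $r$ be the functional that evaluates functions at $a$ and sends $e(\chi,q,l)$ to $\chi(a)[q(a)=l]$. It vanishes on $H$, so $r\circ\Pi=r$. Put $\alpha=G(a)$. Since $G$ includes the constant monomial, $\delta<\alpha\le1/2$.

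Only the part containing $a$ contributes to the sums defining $r(x)$ and $r(v)$. Hence
$$(r(x),r(v))\in\{(0,1),\ (1,1),\ (\alpha,-1)\}.$$
Positive points have value $\delta$, $\alpha-\delta$ or $1+\delta$ under $r$. Negative points have value $-\delta$, $\alpha+\delta$ or $1-\delta$. The concept $r^{-1}([0,\alpha]\cup[1,\infty))$ classifies them all.

### 5.2. NO case

Assume (∗) and the conclusion of Lemma 10. We first analyze the pairs with the $t_\chi$ set to algebraically independent real numbers. Any functional $L:\mathcal V\to\mathbb R$ that vanishes on $H$ is admissible on $V_{5\Delta}$.

**Lemma 11.** *Let $L$ vanish on $H$, let $P$ be a part that is live at degree $2\Delta$, and let $U\subset\mathbb R$ be a $\mathbb Q$-subspace of dimension less than $R$. Then $\Pr[L(x_P)\notin U]\ge1/16$.*

**Proof.** *Case 1: $L(P\chi)\notin U$ for some monomial $\chi$ of $V_{4\Delta}$.* Choose a $\mathbb Q$-linear map $\psi:\mathbb R\to\mathbb Q$ that kills $U$ but not this value. By (∗), $\psi L(Pq)\ne0$ for at least a quarter of the $q\in\mathcal Q$. For such $q$, the relations in $H$ give an $l$ with $\psi L(e(P,q,l))\ne0$. Toggling whether $l\in T$ changes $\psi L(x_P)$. So Type 1 succeeds with total probability at least $\frac12\cdot\frac14\cdot\frac12$.

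*Case 2: all these values lie in $U$.* By Lemma 10(b), with probability at least $1/2$ the double block has cells $X_1,\dots,X_R$ with charged events $E_i\le PX_i$ in $V_{3\Delta}$. Consider the vectors
$$w_i=\big(L(PX_i\chi)\big)_\chi,$$
indexed by the monomials of $V_{3\Delta}$. They are linearly independent, because $L(PX_iE_j)$ is nonzero exactly when $i=j$. Their entries lie in $U$, because $X_i\chi$ is an integer combination of monomials of $V_{4\Delta}$.

Suppose that $L(GPX_i)=\langle t,w_i\rangle$ lies in $U$ for every $i$. Then $t$ satisfies $R$ independent linear equations over the field $\mathbb Q(U)$, whose transcendence degree is less than $R$. The transcendence degree of $\mathbb Q(t)$ would be less than $R+(\dim V_{3\Delta}-R)$, contradicting algebraic independence.

So some $L(GPX_i)$ lies outside $U$. Toggling that cell shows that Type 2 succeeds with total probability at least $1/8$. □

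**Lemma 12.** *If $L$ vanishes on $H$ but not on $V_\Delta$, then $\Pr[L(x)=\theta]\le2\varepsilon$ for every $\theta\in\mathbb R$.*

**Proof.** Except with probability $\varepsilon$, there are $R$ parts that are live at degree $2\Delta$. Reveal their values $L(x_P)$ one at a time. By Lemma 11, each leaves the rational span of the earlier ones with conditional probability at least $1/16$. The dimension $k$ of their span therefore stochastically dominates $\mathrm{Bin}(R,1/16)$.

Condition on everything except the bits $\xi_P$ belonging to $k$ rationally independent values. At most one setting of these bits gives $L(x)=\theta$. Hence
$$\Pr[L(x)=\theta]\le\varepsilon+\mathbb E\,2^{-\mathrm{Bin}(R,1/16)}=\varepsilon+(31/32)^R\le2\varepsilon,$$
since $R\ge\beta^2\log^2\nu$. □

Hyperplanes in $\mathcal V$ have VC dimension $O(N_0)$. By the Vapnik–Chervonenkis theorem [23], $O(\varepsilon^{-2}N_0\log(N_0/\varepsilon))\le m$ samples estimate all their masses to within $\varepsilon$, with probability $1-o(1)$. Suppose they do, and let $I\subseteq[m]$ have $|I|>3\varepsilon m$. By Lemma 12, a functional that vanishes on $H$ and is constant on $\{x_i:i\in I\}$ vanishes on $V_\Delta$. By duality in $\mathcal V\oplus\mathbb R$,
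$$(v_j,0)\in\operatorname{span}\{(x_i,1):i\in I\}+(H\times\{0\})\qquad\text{for all }j.\tag{4}$$

We now pass to the rational $t$ of Step 3. Form the matrix with columns $(x_i,1)$, $(v_i,0)$ and $(h,0)$ for the generators $h$ of $H$. It has $N_0+1$ rows and at most $2^{N_0}$ columns, hence $2^{O(N_0^2)}$ minors. Each minor is a polynomial in $t$ of degree at most $N_0+1$. By the Schwartz–Zippel lemma, some nonzero minor vanishes with probability at most $2^{O(N_0^2)-B}=o(1)$.

Otherwise every set of columns keeps its rank, so (4) still holds for all $|I|>3\varepsilon m$. By Cramer's rule, the coefficients $\mu_i$ of the $(x_i,1)$ in (4) can be chosen with $\sum_i|\mu_i|\le2^{O(N_0^4)}<1/\delta$.

**Lemma 13.** *No halfspace separates more than $3\varepsilon m$ of the output pairs.*

**Proof.** Composing the halfspace with $\Pi$ gives a functional $L$ that vanishes on $H$, and a threshold $\theta$. Suppose it separates the pairs in a set $I$ with $|I|>3\varepsilon m$. For $i\in I$ we have $L(v_i)\ne0$ and $|L(x_i)-\theta|\le\delta|L(v_i)|$. Choose $j\in I$ maximizing $|L(v_j)|$. Applying $(L,-\theta)$ to (4) gives
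$$|L(v_j)|=\Big|\sum_{i\in I}\mu_i(L(x_i)-\theta)\Big|\le\delta\sum_{i\in I}|\mu_i|\,|L(v_j)|<|L(v_j)|,$$
a contradiction. □

Thus $N^C$ halfspaces together separate less than an $N^{-C}$ fraction of the pairs. On every other pair, a function of these halfspaces is right on exactly one point. This proves Theorem 3.

## 6. Finding nearly integer-valued functions

We now prove Lemma 8. The lattice $\Lambda_J$ may have rank greater than $m$, and a loss polynomial in $m$ would be useless. We therefore add the points one at a time and keep the rank small, in the spirit of gradual sublattice reduction [14].

**Lemma 14.** *For $I\subseteq J$, the lattice $\Lambda_I$ does not contain $\kappa$ independent elements of norm at most $M$.*

**Proof.** Put $d=n+1$. Among $\kappa$ such elements, some $\kappa-d$ have independent $z$-parts. Their subset sums have $2^{\kappa-d}$ distinct $z$-parts, with entries in $[-\kappa M,\kappa M]$.

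Let $T\subseteq I$ index a spanner of $\{(x_i,1):i\in I\}$, so that $|T|\le d$. For large $n$ we have $2^{\kappa-d}>(2\kappa M+1)^d$, so two of these $z$-parts agree on $T$. The difference $(u,z)$ of the two subset sums has norm at most $\kappa M$, with $z\ne0$ and $z|_T=0$.

It follows that $|u(x_i)|\le\kappa M\delta_0$ on $T$, and hence $|u(x_i)|\le2d\kappa M\delta_0$ on $I$. Then $|z_i|\le(2d+1)\kappa M\delta_0<1$ for all $i\in I$, which contradicts $z\ne0$. □

**Trimming.** Suppose $W$ is a rational subspace, of dimension at most $\kappa$, containing every element of $\Lambda_I$ of norm at most $1$. The norm (1) is a maximum of absolute values of linear forms. Choose a spanner $\phi_1,\phi_2,\dots$ of their restrictions to $W$, and put $|w|=(\sum_j\phi_j(w)^2)^{1/2}$. Then $|w|\le\kappa\|w\|$ and $\|w\|\le2\kappa|w|$.

Apply Lemma 6 to $\kappa^{-1}(\Lambda_I\cap W)$ with this Euclidean norm. A dual vector shorter than $1$ annihilates every lattice vector of length at most $1$, since their inner product is an integer. If we receive such a dual vector, we replace $W$ by its kernel and repeat with the same Euclidean norm. No element of $\Lambda_I$ of norm at most $1$ is lost.

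After at most $\kappa$ cuts we have a basis of $W$ consisting of elements of $\Lambda_I$ of norm at most $M_1=2\kappa^2\Gamma\le M$. By Lemma 14, now $\dim W<\kappa$.

**Adding points.** Start with $I=\emptyset$ and $W=\mathbb R^{n+1}$, and trim. To add an index to $I$, replace $W$ by $W\times\mathbb R$ and trim again. This is valid because deleting a coordinate of $z$ does not increase (1). Continue until $I=J$.

Bit lengths stay polynomial. A cut by a dual vector shorter than $1$ decreases the determinant of the scaled lattice, so LLL reduction controls the bases within a trimming. Each trimming ends with lattice elements of norm at most $M_1$.

**Bounding the coefficients.** We round a large cube to the lattice, as in Ajtai [1]. Choose a spanner $\phi_1,\dots,\phi_k$ of the forms on the final $W$. Its dual basis $w_1,\dots,w_k$ satisfies $\|w_j\|\le2$.

Express $2\kappa^2M_1w_j$ in our short basis and round the coefficients to integers. This gives $g_j\in\Lambda_J$ with $\|g_j-2\kappa^2M_1w_j\|\le\kappa M_1$, so $\|g_j\|\le5\kappa^2M_1=M$. If $w=\sum_jb_jg_j$ and $|b_l|$ is maximal, then
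$$\|w\|\ge|\phi_l(w)|\ge(2\kappa^2M_1-\kappa^2M_1)|b_l|\ge|b_l|.$$
So the $g_j$ form a basis of $W$ with the property required by Lemma 8. □

## 7. Constructing the random partition

We now prove Lemma 10. Throughout, $\varphi$ is a NO instance and $L$ is admissible on $V_D$.

### 7.1. A single block

The next proof extracts an assignment from a moment matrix whose rank has stopped growing. This is a standard idea; see [13] for a recent use in hardness of approximation.

**Lemma 15.** *Let $\beta=\eta/10$. With probability $1-o(1)$ over $\mathcal B$, the following holds for all $D$, all admissible $L$ and all charged $E\in V_j$ with $j+3\le D$. For all but a $\nu^{-\beta}$ fraction of $S\in\mathcal B$, at least $\beta\log\nu$ of the events $E[a_S=b]$ are live at degree $j+3$.*

**Proof.** Put $k=\lceil\log\nu\rceil$. Call $S$ *deficient* for a matroid on $[\nu]$ if it has rank less than $\eta k/2$ and spans fewer than $(1-\eta)\nu$ elements. While a sequence spans fewer than $(1-\eta)\nu$ elements, a further random element raises its rank with probability at least $\eta$. By the Chernoff bound, a uniform $S$ is deficient with probability at most $e^{-\eta k/8}\le\nu^{-\eta/8}$.

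The deficient fraction of $\mathcal B$ exceeds this by $\nu^{-1/2}$ with probability at most $e^{-2\nu^4}$. For $\nu\ge12$ there are at most $2^{\nu^3/4}$ representable matroids on $[\nu]$ [19, Theorem 1.1]. So we may assume that for each of them at most a $\nu^{-\beta}$ fraction of $\mathcal B$ is deficient.

Apply this to the matroid of the functionals $w_i(h)=L(Ea_ih)$ on $V_2$. We claim that every $S\in\mathcal B$ spans fewer than $(1-\eta)\nu$ elements. Let $T$ be the set it spans, and choose $b$ such that $E'=E[a_S=b]$ is charged. For $l\in T$, write $w_l$ in terms of $(w_i)_{i\in S}$ and evaluate at $[a_S=b]h$. This gives a number $\mu_l$ with
$$L(E'a_lh)=\mu_lL(E'h)\qquad\text{for all }h\in V_1.\tag{5}$$
Taking $h=1$ and $h=a_l$ shows that $\mu_l\in\{0,1\}$. For a clause inside $T$, applying (5) to its literals in turn gives
$$0=L(E'\cdot[\text{clause violated}])=L(E')\cdot[\mu\text{ violates the clause}].$$
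So $\mu$ satisfies all clauses inside $T$, and the claim follows from Theorem 7.

A sequence $S\in\mathcal B$ that is not deficient therefore has rank at least $\eta k/2\ge\beta\log\nu$. Each $w_i$ with $i\in S$ is a sum of functionals $h\mapsto L(E[a_S=b]h)$, so at least $\beta\log\nu$ of these are nonzero. Each of them is nonzero on some monomial $h\in V_2$, and then $E[a_S=b]h$ is a charged event in $V_{j+3}$. □

Put $\sigma=\nu^{-\beta/2}$. Apply the lemma once, and again to each of $\lceil\beta\log\nu\rceil$ resulting charged events. A union bound gives:

> (†) If $E\in V_j$ is charged and $j+6\le D$, then except with probability $\sigma$ a double block has at least $R$ cells $X$ with $EX$ live at degree $j+6$.

Since $2\Delta+6\le3\Delta$, this proves Lemma 10(b).

### 7.2. Reducing the error faster than the dimension grows

We use the function
$$\mathrm{sort}(y)=\tfrac12(y_1y_2+y_2y_3+y_3y_4-y_4y_1),\qquad y\in\{\pm1\}^4,$$
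of Ambainis [4]. It is $\pm1$-valued, has degree two, and stays nonconstant when any two inputs are fixed. We identify $\{0,1\}$ with $\{\pm1\}$ affinely. Iterating a low-degree function to obtain a polynomial gap is the idea behind the rank separation of Nisan and Wigderson [20]. The iterated sort function was used for a related purpose in [21].

**Lemma 16.** *For each fixed $s\ge0$, put $d_s=50^s$ and $\sigma_s=\sigma^{56^s}$. There is an efficiently samplable event $X_s\in V_{d_s}$ with the following property. For each bit $b$ and each charged $E\in V_j$ with $j+3d_s\le D$, the event $E[X_s=b]$ is live at degree $j+3d_s$ except with probability $\sigma_s$.*

**Proof.** Let $X_0$ be a uniformly random Boolean function of $a_S$, for a random $S\in\mathcal B$. By Lemma 15 its failure probability is at most $2\nu^{-\beta}\le\sigma$.

For the induction, let $Y$ be a multiplexer built from independent copies of $X_s$: the values of $24$ *address* copies select one of $2^{24}$ *data* copies. Then $Y\in V_{25d_s}$. With four independent multiplexers, define $X_{s+1}=\mathrm{sort}(Y_1,\dots,Y_4)\in V_{50d_s}$.

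We refine a charged event $E$ in two ways.

- *Conditioning* on an event $X$ replaces $E$ by a charged one of $EX$ and $E(1-X)$. This is always possible and adds the degree of $X$.
- *Steering* a fresh copy $X$ of $X_s$ to a chosen bit $b$ replaces $E$ by a charged event below $E[X=b]$. By induction this adds $3d_s$ to the degree and fails with probability at most $\sigma_s$.

Keep $64$ charged events $E_w$, indexed by $w\in\{0,1\}^6$ and initially equal to $E$. An *attempt* on a multiplexer reveals its address copies in order. If $r<6$ copies have been accepted so far, we accept the next one when it can be steered to $w_{r+1}$ in every $E_w$, and we make those refinements. Otherwise we reject it and change nothing. Each rejection has conditional probability at most $64\sigma_s$.

Once six copies are accepted, the attempt succeeds, and we condition every $E_w$ on the other $18$ address copies. The $64$ events now select $64$ distinct data copies. If fewer than six are accepted, we restore the $E_w$ to their state before the attempt. This needs at least $19$ rejections, so it has conditional probability $O(\sigma_s^{19})$.

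Make attempts on $Y_1,Y_2,\dots$ until two succeed. This fails only if three attempts fail, which has probability $O(\sigma_s^{57})$. Next reveal the other two multiplexers completely, and condition every $E_w$ on their outputs.

The data copies of the two successful multiplexers are still unrevealed. For each $w$, some pair of outputs for these multiplexers makes the sort function equal to $b$. Steer the two data copies selected by $E_w$ to those outputs. Different $w$ use different copies, so all $64$ trials fail with probability at most $(2\sigma_s)^{64}$.

The total failure probability is $O(\sigma_s^{57})\le\sigma_s^{56}=\sigma_{s+1}$. A successful $E_w$ has undergone $14$ steerings, $36$ conditionings on address copies and two conditionings on multiplexers. Its degree has grown by at most $(42+36+50)d_s\le3d_{s+1}$. □

**Proof of Lemma 10(a).** For $s\ge1$, partition the cube according to the values of $6s$ independent copies of $X_s$. Subdivide each of the $64^s$ classes by its own independent double block. Put $\Delta=18s\cdot50^s+6$. There are $O_s(\nu^2)\le\nu^3$ parts, all in $V_{\Delta-2}$.

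If $L$ is nonzero on $V_\Delta$, some monomial of $V_\Delta$ is charged. Starting from it, apply Lemma 16 successively for each pattern of $6s$ bits. Except with probability $6s\,64^s\sigma_s$, every class is live at degree $2\Delta-6$. By (†) and independence, some class then contains $R$ parts that are live at degree $2\Delta$, except with probability $\sigma^{64^s}$.

The total failure probability is $O_s(\nu^{-\beta56^s/2})$. Since $56^s/\Delta\to\infty$, this is at most $\nu^{-K\Delta}$ for a sufficiently large constant $s$. □

## 8. Conclusion

When the hypothesis may use polynomially many halfspaces, one hyperplane is learned by linear programming, two parallel hyperplanes reduce to approximating shortest lattice vectors, and three are NP-hard.

We have not optimized the exponent in Theorem 2, and the theorem does not exclude NP-hardness for slabs at advantage $n^{-c}$ for small $c$. It would be interesting to find the least exponent for which the coNP bound holds. Also, the instances of Theorem 3 have exponentially small margin, whereas those of [15] have inverse polynomial margin. We do not know how large the margin in Theorem 3 can be made.
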